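# Brownian motion of reflection resonances in a growing one-dimensional disordered sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We follow individual resonance poles of a one-dimensional white-noise sample, closed at one end and perfectly coupled to a lead at the other, while disorder is added at the open end. All results concern the standard weak-disorder limit of this problem. We prove that the poles never collide and that each follows a planar Brownian path, at a rate set by its width and its Petermann factor. Every pole is born with infinite width at a definite sample length and reaches the real axis only when the sample is infinite. Its limit is an eigenvalue of the half-line operator. Given the disorder in a finite sample, this eigenvalue has exactly the Breit–Wigner distribution of the resonance. Every eigenvalue is reached by exactly one pole, and the resonance state converges to the eigenfunction. In the mean, that eigenfunction is exponentially concentrated around the point where the pole was born.

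## 1. Introduction

### 1.1 Localized states and resonances

A wave in a one-dimensional random potential is localized, however weak the potential [1]. On a half-line, the spectrum consists of densely spaced eigenvalues with exponentially decaying eigenfunctions. A finite sample attached to a lead has resonances instead, that is, poles $\mathcal E_n-i\Gamma_n$ of the reflection amplitude.

Narrow resonances are understood as localized states leaking through a distant opening [2, 3]. Klopp made this picture rigorous for long Anderson chains [4]. Broad resonances overlap and have no evident counterpart among the localized states.

Fyodorov and Meibohm [5] computed the mean density of resonances across both regimes for a weak white-noise potential. In the units introduced below, their result for a semi-infinite sample is

$$
\rho^{(\infty)}(\Gamma)=\frac{1}{2\pi\Gamma}\left[1-2\Gamma e^{2\Gamma}E_1(2\Gamma)\right],\qquad E_1(a)=\int_a^\infty e^{-t}\frac{dt}{t}. \tag{1}
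$$

Fyodorov has since obtained the cutoff of this density in long finite samples [6].

Both calculations use invariant imbedding [7], in which the reflection amplitude at a fixed complex energy evolves with the sample length. The same evolution moves the poles. We ask what happens to a single one: where does it come from, how does it move, and where does it end?

### 1.2 The weak-disorder model

Consider $-d^2/dx^2+V(x)$ on $[0,L]$, with $\langle V(x)V(x')\rangle=D\delta(x-x')$, a reflecting wall at $0$ and a clean lead beyond $L$. Near the energy $k^2$, measure lengths in units of $\ell_{\rm L}=4k^2/D$ and set $z=(E-k^2)/\Gamma_{\rm L}$, where $\Gamma_{\rm L}=k/\ell_{\rm L}$.

Let $B_x(z)$ and $A_x(z)$ be the slow amplitudes of the right- and left-moving waves. In the limit $k\ell_{\rm L}\to\infty$, after removal of a $z$-independent phase, they obey the Itô equations

$$
dB=\frac{1+iz}{2}B\,dx+A\,dW,\qquad dA=\frac{1-iz}{2}A\,dx+B\,d\overline W,\qquad A_0=B_0=1. \tag{2}
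$$

Here $W$ is a complex Brownian motion with $dW\,d\overline W=dx$ and $dW\,dW=0$. This limit is well known [8, 9], and we take (2) as the definition of the model. We write $\mathcal F_L$ for the σ-field of the disorder in $[0,L]$.

The reflection amplitude is $R_L=B_L/A_L$. At $\operatorname{Im}z=\eta>0$, the reflection coefficient $r=|R|^2$ satisfies

$$
dr=\left[(1-r)^2-2\eta r\right]dx+\sqrt{2r}\,(1-r)\,d\beta,\qquad r_0=1, \tag{3}
$$

with a real Brownian motion $\beta$. This is the equation used in [5].

The poles of $R_L$ are the mirror images of its zeros $z_n=\mathcal E_n+i\Gamma_n$, and we work with the zeros. To a simple zero we attach

$$
O_n=\big(2\Gamma_n|R_L'(z_n)|\big)^{-2}\ge 1, \tag{4}
$$

where the inequality is the Schwarz–Pick lemma. By the factorization in Section 2, $O_n=\prod_{m\ne n}|z_n-\bar z_m|^2/|z_n-z_m|^2$. This is the usual Petermann factor of a one-channel system [10].

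Finally, (2) is the eigenvalue equation of a self-adjoint Dirac operator $H$ on the half-line. We write $\psi_z=(B,A)$ for its solution and use the norm density $|\psi|^2=(|A|^2+|B|^2)/2$. The *resonance state* is $\psi_{\bar z_n}$, cut off at $L$.

### 1.3 Trajectories of resonances

The following three theorems hold for the model (2).

**Theorem 1 (motion).** *Almost surely, the zeros of $R_L$ are simple for all $L>0$ simultaneously. They form countably many continuous curves $z_n(L)$, defined for $b_n<L<\infty$, which satisfy*

$$
dz_n=-\frac{dW}{R_L'(z_n)}. \tag{5}
$$

*Given $\mathcal F_L$, the later path of each zero present at length $L$ is a time-changed planar Brownian motion, run until it hits the real axis. The limits $\lambda_n=z_n(\infty)$ are real and distinct, and*

$$
\mathbb P(\lambda_n\in d\lambda\mid\mathcal F_L)=\frac1\pi\,\frac{\Gamma_n(L)\,d\lambda}{(\lambda-\mathcal E_n(L))^2+\Gamma_n(L)^2}. \tag{6}
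$$

Thus the Breit–Wigner line shape of a resonance, however broad, is the exact law of the energy at which it ends. We call $b_n$ its *birth point*.

**Theorem 2 (birth).** *Almost surely, $b_n>0$ and $\Gamma_n(L)\to\infty$ as $L\downarrow b_n$, for every $n$. Define a path $Y_n$ by*

$$
z_n(L)=\lambda_n+Y_n\Big(\int_L^\infty 2\Gamma_n^2O_n\,dx\Big).
$$

*The triples $(b_n,\lambda_n,Y_n)$ have mean measure $\frac1{2\pi}\,db\,d\lambda\,\mathsf P(dY)$. Under $\mathsf P$, the real part of $Y$ is a Brownian motion and the imaginary part is an independent three-dimensional Bessel process, both started at $0$.*

**Theorem 3 (localization).** *Almost surely, the $\lambda_n$ are exactly the eigenvalues of $H$, and the normalized eigenfunctions $\varphi_n$ form a basis. Moreover:*

*(a) Almost surely, as $L\to\infty$, each normalized resonance state converges in norm to $\varphi_n$, up to a phase, and*

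$$
\frac{|\lambda_n-z_n(L)|^2}{2\Gamma_n(L)}=(1+o(1))\,|\varphi_n(L)|^2 .
$$

*(b) Almost surely, $L^{-1}\ln\Gamma_n(L)\to-1$ and $L^{-1}\int_{b_n+1}^LO_n\,dx\to1$. For a resonance selected at a fixed length from the disorder up to that length, $(\ln\Gamma_n(L)+L)/\sqrt{2L}$ converges in law to a standard Gaussian.*

*(c) There is a constant $C$ such that, for all $j,s\ge0$,*

$$
\Big\langle\sum_{n:\ \lambda_n\in[0,1),\ b_n\in[j,j+1)}\ \int_{|x-b_n|>s}|\varphi_n(x)|^2\,dx\Big\rangle\le Ce^{-s/72}.
$$

We have not optimized the exponent in (c).

Pure point spectrum and the decay rate of eigenfunctions are not new. Dumaz and Labbé proved both for this operator on the line [9], where the eigenfunctions have the shape found by Rifkind and Virág [11]. They also proved convergence of the eigenpairs of closed boxes, under an enumeration that depends on the limit. Here the finite sample itself supplies the labels, and the correspondence includes every resonance.

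The closest precedents for (5) involve an external time. Zeros of a Gaussian power series with diffusing coefficients are conformal martingales [12]. So are the eigenvalues of a diffusing Ginibre matrix, with rates given by eigenvector overlaps [13]. Deterministic motion of resonances under a change of coupling was studied in [14]. We know of no earlier description of the trajectories generated by lengthening the sample.

## 2. From the reflection coefficient to the number of poles

### 2.1 Factorization and time delay

Conjugating (2) by its fundamental matrix at $z=0$ gives an ordinary differential equation with continuous coefficients. Hence $A$ and $B$ are jointly continuous in $(x,z)$ and entire in $z$. They never vanish together, and $B_x(z)=\overline{A_x(\bar z)}$. Itô's formula gives

$$
\frac12\int_0^L\psi_w^*\psi_z\,dx=\frac{\overline{A_L(w)}A_L(z)-\overline{B_L(w)}B_L(z)}{i(\bar w-z)}. \tag{7}
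$$

Setting $w=z$ shows that $|R_L|<1$ in the upper half-plane, that $|R_L|=1$ on the real axis, and that all zeros of $B_L$ have $\Gamma_n>0$. So $R_L$ is a meromorphic inner function. It is therefore a Blaschke product times $e^{ia_Lz}$, with $a_L\ge0$.

For real $\lambda$, put $I_L(\lambda)=\int_0^L|A_x(\lambda)|^2dx$. By (7) and the factorization, the Wigner time delay $\tau_L=\partial_\lambda\arg R_L$ is

$$
\tau_L(\lambda)=\frac{I_L(\lambda)}{|A_L(\lambda)|^2}=a_L+\sum_n\frac{2\Gamma_n}{|\lambda-z_n|^2}. \tag{8}
$$

Also $d\ln A=\frac{1-iz}2dx+R\,d\overline W$. For each fixed real $\lambda$, this gives

$$
|A_x(\lambda)|^2=e^{x+\sqrt2\beta_x} \tag{9}
$$

with a standard Brownian motion $\beta$. In particular, $|A_x(\lambda)|^{-2}$ is a martingale, and

$$
\big\langle I_L(\lambda)/|A_{L'}(\lambda)|^2\big\rangle=L\qquad\text{for all } L'\ge L. \tag{10}
$$

A real shift $z\to z+c$ amounts to replacing $dW$ by $e^{-icx}dW$ and multiplying $A,B$ by phases. The zeros and the moduli $|A|$, at all lengths jointly, are therefore stationary under shifts of energy. Let $\rho_L(d\Gamma)$ be the mean number of zeros per unit energy with width in $d\Gamma$.

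### 2.2 Bounds uniform in the length

Equation (3) has the stationary solution of Pradhan and Kumar [15], for which $r/(1-r)$ has the law of $\xi/2\eta$ with $\xi$ a unit exponential variable. Its drift is Lipschitz and its noise coefficient is $\frac12$-Hölder. The comparison theorem [16, Ch. IX] then shows that the solution started from $1$ stays above the stationary one.

Thus $-\ln r_L$ is stochastically smaller than $\ln(1+2\eta/\xi)$. Using $\ln(1+u)\le u^\gamma/\gamma$, we obtain, uniformly in $L$,

$$
\langle-\ln r_L\rangle\le C_\gamma\eta^\gamma\quad(0<\gamma<1),\qquad \langle\ln^2r_L\rangle\le C\quad(\eta\le1). \tag{11}
$$

Since $-\ln r_L\ge2a_L\eta$, letting $\eta\to\infty$ shows that $a_L=0$ almost surely for each fixed $L$.

We now average (8) and the logarithm of the Blaschke product. Integration over the real parts of the zeros gives

$$
\int\rho_L(d\Gamma)=\frac L{2\pi},\qquad \langle-\ln r_L\rangle=4\pi\int\min(\Gamma,\eta)\,\rho_L(d\Gamma). \tag{12}
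$$

The second identity is the main relation of [5] in integrated form.

By (11) and (12), $\rho_L((\eta,\infty))\le C_\gamma\eta^{\gamma-1}$ for all $\eta>0$. Taking $\gamma$ close to $1$ for small $\eta$ and close to $0$ for large $\eta$ yields

$$
\sup_L\int\Gamma^\alpha\rho_L(d\Gamma)<\infty\qquad(0<\alpha<1). \tag{13}
$$

## 3. Invariant imbedding for the poles

We use the following facts about processes of the form $dX=h\,dW$ [16, Ch. V].

- $X$ is a standard planar Brownian motion, independent of the past, run with the clock $\frac12\int|h|^2dx$.
- If $X$ starts from a nonzero value, it neither hits $0$ nor converges to $0$. Indeed, planar Brownian motion avoids any given point and has no limit at infinite time.
- A polynomial in such processes is again of this form, because $dW\,dW=0$.

### 3.1 Equation of motion

Fix a rational length $q>0$ and a disc $\mathcal D$ with rational centre and radius, whose closure lies in the upper half-plane. Until a zero first touches $\partial\mathcal D$, the number of zeros in $\mathcal D$ is constant. On $\partial\mathcal D$,

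$$
d\ln B=\frac{1+iz}{2}\,dx+\frac{dW}{R}.
$$

For a polynomial $f$, let

$$
S_f=\sum_{z_j\in\mathcal D}f(z_j)=\frac1{2\pi i}\oint_{\partial\mathcal D} f\,\frac{B'}{B}\,dz .
$$

Apply the stochastic Fubini theorem, after stopping $|R|$ away from zero on the contour. The drift is analytic in $z$ and drops out, leaving

$$
dS_f=-\Big(\frac1{2\pi i}\oint_{\partial\mathcal D}\frac{f'(z)}{R(z)}\,dz\Big)\,dW. \tag{14}
$$

For a single zero and $f(z)=z$, this is (5). There are countably many pairs $(q,\mathcal D)$, so almost surely (14) and its consequences hold for all of them.

### 3.2 Absence of collisions

Suppose that a multiple zero occurs at some length. Choose one, at length $x_0$, whose multiplicity $m\ge2$ is the smallest that ever occurs. Choose $q<x_0$ and a disc containing exactly $m$ zeros, with none on its boundary, throughout $[q,x_0]$.

The discriminant of these zeros is a polynomial in the power sums $S_{z^p}$. It therefore cannot reach $0$ from a nonzero value. Since it vanishes at $x_0$, it vanishes at every rational length in $[q,x_0]$, and hence on the whole interval.

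By minimality of $m$, all $m$ zeros then coincide on $[q,x_0]$, at the point $\zeta=S_z/m$. So $X=\sum_j(z_j-\zeta)^m$ vanishes on this interval.

On the other hand, $X$ is also a polynomial in the power sums. Where the zeros coincide, (14) gives $dX=h\,dW$ with

$$
h=-m\operatorname*{Res}_{z=\zeta}\frac{(z-\zeta)^{m-1}}{R(z)}\ne0 .
$$

The term containing $d\zeta$ is absent because it is multiplied by $\sum_j(z_j-\zeta)^{m-1}=0$. A continuous local martingale cannot be constant on an interval where its quadratic variation increases. This contradiction shows that all zeros are simple.

By Rouché's theorem, the zeros now form continuous curves on maximal open intervals $(b_n,d_n)$, with $b_n\ge0$. At a finite endpoint, a curve leaves every compact subset of $\mathbb C$. Otherwise it would accumulate at a simple zero and could be continued; at length $0$ there are no zeros at all.

### 3.3 The Breit–Wigner law

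Select a zero at a fixed length $L$ in an $\mathcal F_L$-measurable way. Countably many such selections cover all curves. By (4) and (5),

$$
z_n(x)=Z(t(x)),\qquad t(x)=\int_L^x2\Gamma_n^2O_n\,dx', \tag{15}
$$

where $Z$ is, given $\mathcal F_L$, a planar Brownian motion started at $z_n(L)$.

The curve stays in the upper half-plane, so $t(x)$ is bounded by the finite exit time of $Z$. Hence $z_n(x)$ converges as $x\uparrow d_n$, which forces $d_n=\infty$.

If the limit had positive width, then $O_n\ge1$ would give $t(\infty)=\infty$. So the limit is real and $t(\infty)$ is exactly the exit time. The exit law of the half-plane is (6).

The difference of two curves has the form $dX=h\,dW$ and starts from a nonzero value, so it cannot converge to $0$. The limits are therefore distinct, and Theorem 1 is proved. ∎

For a nonnegative quantity $\Phi_n$ attached to each curve, write

$$
\mathcal N[\Phi]=\Big\langle\sum_{n:\ \lambda_n\in[0,1)}\Phi_n\Big\rangle .
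$$

Conditions after a semicolon restrict the sum. If $\Phi$ is invariant under energy shifts, then

$$
\mathcal N[\Phi;\,b<L]=\Big\langle\sum_{n:\ b_n<L,\ \mathcal E_n(L)\in[0,1)}\Phi_n\Big\rangle. \tag{16}
$$

To see this, split the left side according to $\mathcal E_n(L)\in[j,j+1)$, shift the $j$th term by $-j$, and sum over $j\in\mathbb Z$.

### 3.4 Birth of resonances

By (12) and (16), $\mathcal N[1;\,b<L]=L/2\pi$ for every $L>0$. So the birth points have mean density $1/2\pi$ per unit energy, and none equals $0$.

Fix $L,y>0$. For a path, let $K$ be the least number of intervals of length $2$ needed to cover the real parts of its points of height at most $y$. For Brownian motion killed on the real axis, $\langle K\rangle\le C_y$ for every starting point (Appendix A).

Let $\delta=2^{-j}L$, and let $b^\delta$ be the first multiple of $\delta$ that exceeds $b$. The curves with $b^\delta=p\delta$ are identified by $\mathcal F_{p\delta}$, and they are Brownian after that length. Thus

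$$
\mathcal N\big[K(\text{curve after }b^\delta);\ b<L\big]\le C_y\,L/2\pi .
$$

Let $j\to\infty$. By monotone convergence, the part of each curve below height $y$ is almost surely bounded. Since the curve leaves every compact set at birth, it lies above height $y$ close to $b_n$. As $y$ is arbitrary, $\Gamma_n\to\infty$ at birth.

Next consider the curves with $b^\delta=p\delta$ that stay above height $y$ on $(b,p\delta]$. This condition is also $\mathcal F_{p\delta}$-measurable. By the strong Markov property, after its first visit to height $y$ such a curve is a Brownian path started at that height, whatever the value of $b$. As $\delta\to0$, these conditions cover all curves with $b<L$.

Williams' theorem [16, Ch. VII] states that a real Brownian motion run from $y$ until it hits $0$, when reversed in time, is a three-dimensional Bessel process run from $0$ until its last visit to $y$. We apply it to the imaginary part. The real part is independent of the imaginary part, and it remains Brownian when reversed and centred at its endpoint.

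Letting $y\to\infty$ identifies the law $\mathsf P$. Stationarity in energy supplies the factor $d\lambda$. This proves Theorem 2. ∎

### 3.5 Mean Petermann factor

Let $\omega_x(d\Gamma)$ be defined like $\rho_x(d\Gamma)$, but with each zero given the weight $O_n$.

A Brownian path started at height $\Gamma$ spends a mean time $2\min(\Gamma,y)\,dy$ at heights in $dy$ before it is killed. A complete trajectory, which starts from infinity, spends $2y\,dy$.

For the curves born before $L$, subtract the Brownian time spent after length $L$ from the total. With (12), (15) and (16), this gives

$$
\int_0^L\omega_x(d\Gamma)\,dx=\frac{2L\Gamma+\langle\ln r_L\rangle\big|_{\eta=\Gamma}}{4\pi\Gamma^2}\,d\Gamma. \tag{17}
$$

By (11), the length average of $\omega_x$ tends to $d\Gamma/2\pi\Gamma$. Its ratio to (1), which is the mean Petermann factor at width $\Gamma$ in a long sample, equals

$$
\left[1-2\Gamma e^{2\Gamma}E_1(2\Gamma)\right]^{-1}.
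$$

## 4. Resonances in the long-sample limit

### 4.1 Spectral measure

Let $U_x\in SU(1,1)$ be the fundamental matrix of (2) at $z=0$. The substitution $\psi=U\phi$ gives the canonical system $\sigma_3\phi'=\frac{iz}2U^*U\phi$. This defines $H$, as in [9]. Since $\det U^*U=1$, infinity is in the limit-point case.

We use the following standard consequences of Weyl theory [17, 18].

- $H$ is unitarily equivalent to multiplication by $\lambda$ on $L^2(\mu)$, for a measure $\mu$ with $\mu(\{\lambda\})=1/I_\infty(\lambda)$. Its eigenvalues are the $\lambda$ with $I_\infty(\lambda)<\infty$.
- Switching off the disorder beyond $x$ gives the spectral measure $\mu_x=d\lambda/(2\pi|A_x(\lambda)|^2)$. As $x\to\infty$, it converges vaguely to $\mu$.
- Because the Weyl discs are nested, the masses $\mu_x(J)$ of a compact set $J$ are bounded, for $x\ge L>0$, by a finite $\mathcal F_L$-measurable quantity.

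The martingale property of $|A_x|^{-2}$ and conditional bounded convergence then give

$$
\langle\mu\mid\mathcal F_L\rangle=\mu_L. \tag{18}
$$

### 4.2 Every limit is an eigenvalue

For $x>b_n$, define

$$
u_n(x)=\frac{|\lambda_n-z_n(x)|^2}{2\Gamma_n(x)},\qquad T_n(x)=\int_x^\infty u_n(x')\,dx'.
$$

By (8), $\partial_x\ln I_x(\lambda_n)=1/\tau_x(\lambda_n)\le u_n(x)$. Hence

$$
I_\infty(\lambda_n)\le I_x(\lambda_n)\,e^{T_n(x)}. \tag{19}
$$

By (15), $\Gamma_n$ is a positive local martingale with quadratic variation $2\Gamma_n^2O_n\,dx$. Since $O_n\ge1$, Itô's formula shows that $\Gamma_n^{1/4}e^{3x/16}$ is a supermartingale.

By Brownian scaling, given $\mathcal F_x$, the variable $\sup_{x'\ge x}u_n(x')/\Gamma_n(x)$ has a fixed law. This law has a finite moment of order $1/4$ (Appendix A). Splitting $T_n$ into unit intervals and using subadditivity of $t\mapsto t^{1/4}$, we obtain

$$
\big\langle T_n(L+s)^{1/4}\mid\mathcal F_L\big\rangle\le C\,\Gamma_n(L)^{1/4}e^{-3s/16}\qquad(b_n<L,\ s\ge0). \tag{20}
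$$

So $T_n$ is finite, and by (19) the point $\lambda_n$ is an eigenvalue. Its normalized eigenfunction satisfies

$$
\int_x^\infty|\varphi_n|^2=1-\frac{I_x(\lambda_n)}{I_\infty(\lambda_n)}\le\min\big(1,T_n(x)^{1/4}\big). \tag{21}
$$

Together with (13), (16) and (20), this gives, uniformly in $L$,

$$
\mathcal N\Big[\int_{L+s}^\infty|\varphi|^2;\ b<L\Big]\le Ce^{-3s/16}. \tag{22}
$$

### 4.3 Every eigenvalue is a limit

We show that the eigenfunctions just found carry all the spectral weight in $[0,L]$. Let $s\ge1$, $L'=L+s$ and

$$
F(\lambda)=I_L(\lambda)/I_{L'}(\lambda)\le1 .
$$

This function is $\mathcal F_{L'}$-measurable. By (6) and (8), the conditional mean density of the limits $\lambda_n$ with $b_n<L'$ is $\tau_{L'}(\lambda)/2\pi$. So (10) gives

$$
\mathcal N[F(\lambda);\ b<L']=\frac1{2\pi}\int_0^1\langle F\tau_{L'}\rangle\,d\lambda=\frac L{2\pi}. \tag{23}
$$

By (21),

$$
0\le F(\lambda_n)-\int_0^L|\varphi_n|^2\le F(\lambda_n)\min\big(1,T_n(L')^{1/4}\big).
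$$

We bound the $\mathcal N$-average of the right side by splitting at a width $\varepsilon\le1$.

*Narrow resonances.* By (20) and (13), those with $\Gamma_n(L')\le\varepsilon$ contribute at most

$$
C\int_0^\varepsilon\Gamma^{1/4}\rho_{L'}(d\Gamma)\le C\varepsilon^{1/8}.
$$

*Broad resonances.* Apply $-\ln t\ge1-t$ to each Blaschke factor. This gives

$$
-\ln r_{L'}(\lambda+i\varepsilon)\ge\sum_n\frac{4\varepsilon\Gamma_n}{|\lambda+i\varepsilon-\bar z_n|^2}\ge\varepsilon\sum_{\Gamma_n>\varepsilon}\frac{\Gamma_n}{|\lambda-z_n|^2}.
$$

By (6), the Cauchy–Schwarz inequality and (11), the resonances with $\Gamma_n(L')>\varepsilon$ therefore contribute at most $C\varepsilon^{-1}\langle F(0)^2\rangle^{1/2}$. Appendix B shows that $\langle F(0)^2\rangle\le Ce^{-s/4}$, uniformly in $L$.

Choosing $\varepsilon=e^{-s/9}$ and using (23), we find

$$
\mathcal N\Big[\int_0^L|\varphi|^2;\ b<L+s\Big]\ge\frac L{2\pi}-Ce^{-s/72}. \tag{24}
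$$

In the other direction, the $\lambda_n$ are distinct atoms of $\mu$. So (18) and (10) give

$$
\mathcal N\Big[\int_0^L|\varphi|^2\Big]\le\Big\langle\int_{[0,1)}I_L\,d\mu\Big\rangle=\frac L{2\pi}. \tag{25}
$$

Letting $s\to\infty$ in (24) shows that (25) is an equality. Since $I_L>0$, the measure $\mu$ has no mass in $[0,1)$ outside $\{\lambda_n\}$. By stationarity, the same holds on the whole axis. This proves the first assertion of Theorem 3.

Subtracting (24) from (25) also gives

$$
\mathcal N\Big[\int_0^L|\varphi|^2;\ b\ge L+s\Big]\le Ce^{-s/72}. \tag{26}
$$

For $s\ge2$, part (c) follows from (22) with $L=j+1$ and from (26) with $L=j+1-s$, both applied with $s-1$ in place of $s$. If $j+1-s\le0$, the second estimate is not needed. For $s<2$, the left side of (c) is at most $1/2\pi$.

### 4.4 Resonance states and widths

Select a zero $z_n$ at a fixed length $q$, as in Section 3.3. For $x\ge q$ and real $\lambda$, formula (7) shows that the squared overlap of the normalized resonance state with the normalized restriction of $\psi_\lambda$ to $[0,x]$ is

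$$
v_x(\lambda)=\frac{2\Gamma_n(x)}{|\lambda-z_n(x)|^2\,\tau_x(\lambda)}\le1 .
$$

Consider the probability measure $Q=2\pi\,\mathbb P(d\omega)\,\mu(d\lambda)$ on pairs consisting of a disorder realization $\omega$ and an energy $\lambda\in[0,1)$. Other unit intervals are treated in the same way. Let $\mathcal G_x$ be generated by $\mathcal F_x$ and $\lambda$. By (18), the restriction of $Q$ to $\mathcal G_x$ is $|A_x(\lambda)|^{-2}\,\mathbb P(d\omega)\,d\lambda$.

Let $G$ be the event $\lambda=\lambda_n$. For any $\mathcal A\in\mathcal G_x$, (6) and (8) give

$$
Q(\mathcal A\cap G)=2\pi\Big\langle\frac{\mathbf 1_{\mathcal A}(\omega,\lambda_n)}{I_\infty(\lambda_n)}\Big\rangle\le2\pi\Big\langle\frac{\mathbf 1_{\mathcal A}(\omega,\lambda_n)}{I_x(\lambda_n)}\Big\rangle=\int_{\mathcal A}v_x\,dQ .
$$

Hence $Q(G\mid\mathcal G_x)\le v_x\le1$. Lévy's zero–one law, applied along rational $x$, and continuity of $v_x$ now give $v_x\to1$ almost surely on $G$.

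Because $\mu(\{\lambda_n\})>0$, it follows that $v_x(\lambda_n)\to1$ also $\mathbb P$-almost surely. This is the norm convergence in (a). The second assertion of (a) follows from

$$
u_n(x)\,v_x(\lambda_n)=\frac{|A_x(\lambda_n)|^2}{I_x(\lambda_n)} .
$$

For (b), we use the change of measure familiar from the theory of eigenfunction shapes [9, 11]. By (9) and Girsanov's theorem, $\ln|A_x(\lambda)|^2=-x+\sqrt2\,\tilde\beta_x$ under $Q$, where $\tilde\beta$ is a standard Brownian motion.

The law of $(\omega,\lambda_n)$, restricted to $\lambda_n\in[0,1)$, is absolutely continuous with respect to $Q$. Both the strong law and the central limit theorem for $\tilde\beta$ persist under such a change of measure. By (a), therefore, $x^{-1}\ln u_n(x)\to-1$ almost surely, and $(\ln u_n(x)+x)/\sqrt{2x}$ is asymptotically standard Gaussian.

Now

$$
\Gamma_n(x)=\frac{2u_n(x)}{1+c_x^2},\qquad c_x=\frac{\lambda_n-\mathcal E_n(x)}{\Gamma_n(x)},
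$$

and by (6) each $c_x$ is a standard Cauchy variable. This gives the central limit theorem for $\ln\Gamma_n$. By the Borel–Cantelli lemma, it also gives $j^{-1}\ln\Gamma_n(j)\to-1$ along the integers.

Finally, put $h(x)=\int_q^xO_n\,dx'\ge x-q$. By Itô's formula, $\ln\Gamma_n+h$ is a local martingale with quadratic variation $2h$. So $\ln\Gamma_n(x)/h(x)\to-1$ almost surely.

It follows that $h(j)/j\to1$ along the integers, and by monotonicity that $h(x)/x\to1$. This proves (b) and completes the proof of Theorem 3. ∎

## 5. Conclusions

In the weak-disorder limit, broad resonances, narrow resonances and localized eigenstates are successive stages of the same trajectories. Poles are born at infinite width, at the rate $1/2\pi$ per unit length and unit energy. Each follows a Brownian path, eventually with $\ln\Gamma$ decreasing at unit average speed, and ends at its own eigenvalue. The birth point gives that eigenstate a localization centre which is already determined in a finite sample.

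The proofs rest on $dW\,dW=0$, which expresses the randomization of the backscattering phase. At finite $k\ell_{\rm L}$ the noise is real and (5) acquires a drift, so our results do not cover that case. They do not cover imperfect coupling either.

In a wire with several channels, the noise in $\ln\det B$ again involves $dW$ but not $d\overline W$. We therefore expect Theorem 1 to extend to such wires, but have not proved it. It would also be interesting to know the correlations of the points $(b_n,\lambda_n)$, of which Theorem 2 gives only the mean density.

## Appendix A. Two estimates for planar Brownian motion

Let $Z$ be a planar Brownian motion killed on the real axis.

*Covering number.* Let $\sigma_1$ be the first visit of $Z$ to the strip $\operatorname{Im}Z\le y$. Let $\sigma_{j+1}$ be the first later visit at which the real part differs from $\operatorname{Re}Z(\sigma_j)$ by at least $1$. The intervals of length $2$ centred at the points $\operatorname{Re}Z(\sigma_j)$ cover the real parts of all points visited in the strip.

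From any point of the strip, $Z$ is killed before its real part moves by $1$ with probability at least some $p_y>0$. The number of times $\sigma_j$ is thus dominated by a geometric variable, and $\langle K\rangle\le1/p_y$.

*Approach to the endpoint.* Start $Z$ at $i$, let $\lambda$ be its exit point, and put $u=|\lambda-Z|^2/(2\operatorname{Im}Z)$. Given $\lambda$, the path is the Doob transform of Brownian motion by the Poisson kernel at $\lambda$, which is proportional to $1/u$.

Hence $u$ is a nonnegative supermartingale under this conditional law, and

$$
\mathbb P(\sup u>a\mid\lambda)\le\frac{1+\lambda^2}{2a}.
$$

Since $\lambda$ is a standard Cauchy variable,

$$
\big\langle(\sup u)^{1/4}\big\rangle\le\frac43\Big\langle\Big(\frac{1+\lambda^2}{2}\Big)^{1/4}\Big\rangle<\infty .
$$

## Appendix B. Decay of the weight ratio

Fix a real energy and let $s\ge1$. By (8) and (9),

$$
F=\frac{I_L}{I_{L+s}}\le\tau_L\Big(\int_{s-1}^se^{x+\sqrt2\beta'_x}\,dx\Big)^{-1},
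$$

where $\beta'$ is a Brownian motion independent of $\mathcal F_L$.

Reversing the Brownian motion in (9) shows that $\tau_L$ has the law of $\int_0^Le^{-x+\sqrt2\beta_x}dx$. By Dufresne's identity [19], familiar from time-delay statistics [20], the same integral over $[0,\infty)$ has the law of $1/\xi$, with $\xi$ a unit exponential variable. Hence $\langle\tau_L^{1/2}\rangle\le\sqrt\pi$.

Using $F\le1$, independence and Jensen's inequality, we conclude that

$$
\langle F^2\rangle\le\langle F^{1/2}\rangle\le\sqrt\pi\int_{s-1}^s\big\langle e^{-(x+\sqrt2\beta'_x)/2}\big\rangle\,dx\le\sqrt\pi\,e^{-(s-1)/4}.
$$
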